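# Critical Percolation and the Bias of $C^1$ Quadratic Splines on Randomly Triangulated Grids in Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Continuously differentiable quadratic splines over a triangulation are used to separate constant from spatially varying effects in image-on-scalar regression. A square grid is triangulated by drawing one diagonal in each cell, and every choice of diagonals is Delaunay. This article asks how accurate the splines are when the choice is random. For two coin-tossing rules, and every $C^3$ function with a nonconstant mixed derivative, we determine the error of best approximation up to constants. It is governed by the two-arm probability of critical planar percolation. With one coin per cell, of any fixed bias in $(0,1)$, the $L^2$ approximation order lies strictly between 2 and 5/2. With one coin per pair of cells, the pairs being laid like bricks, the order is exactly 17/8 for a fair coin and 3 for any other fixed bias in $(0,1)$. Coins that become fair as the mesh shrinks give every order in between. We deduce the exact convergence rate of the oracle least squares estimator on these triangulations. We also show that parallel diagonals can hide a smooth varying effect completely from penalized least squares, and that random diagonals remove this obstruction.

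**KEYWORDS:** Approximation order; Bivariate splines; Percolation; Triangulation; Varying coefficient models

## 1. Introduction

Splines over triangulations are a common tool for smoothing images on irregular domains. Their statistical theory rests on a bias bound: splines of degree $d$ and smoothness $r$ on a mesh of size $h$ approximate smooth functions with error $O(h^{d+1})$. On general quasi-uniform triangulations this is guaranteed when $d\ge 3r+2$ (Lai and Schumaker 2007). Applications with many covariates often use much lower degrees.

In this article, we consider the spatially varying coefficient model
$$Y_i(z_j)=\sum_k X_{ik}f_k(z_j)+\eta_i(z_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N,\tag{1}$$
where the $z_j$ are pixel centers in a planar domain $\Omega$, $\eta_i$ is a subject-level random field, and $\varepsilon_{ij}$ is measurement error. Li, Wang, and Wang (2020) proposed the SMILE procedure for deciding whether each $f_k$ is zero, constant or varying. In their second simulation and their data analysis, this decision is made with $d=2$ and $r=1$. They recommend Delaunay meshes with a large minimum angle.

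The simplest mesh for an image is a square grid with one diagonal in each cell. Every choice of diagonals is Delaunay and consists of congruent triangles, so these recommendations do not distinguish between the choices. We ask what happens to the bias when the ties are broken at random.

Earlier work on $C^1$ quadratics gives two extreme answers for deterministic meshes. With parallel diagonals, the spaces are not dense as $h\to0$ (de Boor and DeVore 1983). On criss-cross meshes and on specially subdivided triangles, they have the full order 3 (Zwart 1973; Powell and Sabin 1977; Zhang 2008). Qin (1994) studied the related mesh dependence of divergence-free finite elements. We know of no earlier determination of the order for random diagonals.

Our answer is that the $L^2$ error at criticality is of order $h^2\pi(1/h)^{1/2}$, where $\pi$ is the two-arm probability of percolation. Table 1 lists the resulting orders. The random rules are defined in Section 2.1.

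**Table 1.** $L^2$ approximation order of $C^1$ quadratics, for $C^3$ functions with a nonconstant mixed derivative.

| Diagonals | Order |
|---|---|
| Cell rule, any fixed $q\in(0,1)$ | strictly between $2$ and $5/2$ |
| Brick rule, $q=1/2$ | $17/8$ |
| Brick rule, $q=1/2\pm h^\gamma$, $0<\gamma\le3/4$ | $3-7\gamma/6$ |
| Brick rule, fixed $q\in(0,1)$, $q\ne1/2$ | $3$ |

The link arises because the mixed derivative of a spline is constant along certain chains of triangles. These chains are the curves of a Truchet tiling (Smith and Boucher 1987). They are also the loops that separate percolation clusters (Baxter, Kelland, and Wu 1976). The percolation estimates we use are due to others, notably Kesten (1987), Smirnov and Werner (2001), and Nolin (2008). Our main step is to construct a spline whose error is concentrated near the long loops. The matching lower bound uses the second moment method, a standard tool in percolation.

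Section 2 describes the spline spaces and states the approximation theorem. Section 3 treats estimation and structure identification in model (1), and Section 4 lists open questions. The proofs are in the supplementary materials at the end.

## 2. Quadratic Splines Over Grid Triangulations

### 2.1. Triangulations

Let $\Omega$ be a finite union of closed unit squares with integer corners. We require its interior to be connected, and we allow holes. Write $z=(x,y)$, $|z|=\max(|x|,|y|)$ and $B(z,R)=\{z':|z'-z|\le R\}$.

A *pattern* $\omega$ selects one diagonal in each cell of $\mathbb Z^2$. For $h=1/m$ with $m$ a positive integer, let $\triangle_h$ be the resulting triangulation, scaled by $h$ and restricted to $\Omega$. Let $\mathcal S_h=\mathcal S_2^1(\triangle_h)$ be the space of $C^1$ functions that are quadratic on each triangle. We study two random patterns.

* **Cell rule.** Independently in each cell, draw the diagonal of slope $1$ with probability $q$, and the other diagonal otherwise.
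* **Brick rule.** Group the cells into bricks $[i-1,i+1]\times[j,j+1]$, with $i+j$ even. Independently in each brick, draw the two diagonals in the shape $\vee$ with probability $q$, and in the shape $\wedge$ otherwise.

Call a vertex $(i,j)$ even or odd according to the parity of $i+j$. A diagonal joins vertices of equal parity, so the selected diagonals form *even paths* and *odd paths*.

Under the cell rule, the even diagonals form bond percolation on a rotated square lattice, with parameters $q$ and $1-q$ in the two directions. The odd diagonals form the dual configuration. This model is critical for every $q$.

Under the brick rule, each brick shares an edge with six others, as a site of the triangular lattice has six neighbors. A $\vee$ joins the three even vertices of its brick, and a $\wedge$ joins the three odd ones. Hence even and odd paths correspond to open and closed paths of site percolation on the triangular lattice. This model is critical only at $q=1/2$.

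### 2.2. The Spline Space

From now on, *edge* means a side of a cell. Each triangle has two edges as its legs, and each edge is a leg of two triangles. Linking the two legs of every triangle therefore divides the edges into chains, which we call *strands*. A closed strand is a *loop*.

Two quadratics that join in a $C^1$ fashion across a horizontal or vertical line differ by a multiple of $(y-y_0)^2$ or $(x-x_0)^2$. They therefore have the same mixed derivative. So for $s\in\mathcal S_h$ we may regard $s_{xy}$ as a function on edges, and it is constant along each strand of $\triangle_h$. On a square, this is the only constraint.

**Theorem 1.** Let $\Omega=[0,1]^2$ and let the pattern be arbitrary. The map $s\mapsto s_{xy}$ takes $\mathcal S_h$ onto the functions that are constant along the strands of $\triangle_h$, and
$$\dim\mathcal S_h=4m+3+\#\{\text{loops of }\triangle_h\}.$$

*Remark 1.* A vertex is *singular* if no selected diagonal ends at it. The four edges at such a vertex form a loop. The lower bound of Schumaker (1979) counts only these shortest loops, so Theorem 1 identifies the excess over that bound.

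### 2.3. Theoretical Properties

For either rule and $R\ge1$, let $\pi(R)$ be the probability, at $q=1/2$, that an even path and an odd path both start in $B(0,1)$ and reach distance $R$ from the origin. This is the critical two-arm probability.

For the brick rule, let $\xi=\xi(q)\ge1$ be the correlation length. It is the least size at which the minority type crosses a lattice rhombus with probability below a fixed small constant, and $\xi(1/2)=\infty$ (Nolin 2008, sec. 3.1). For the cell rule, put $\xi=\infty$. In both cases set
$$\ell=\min(\xi,\,1/h).$$

Let $C^3(\Omega)$ consist of the restrictions to $\Omega$ of compactly supported $C^3$ functions on the plane. For $\nu\in\{0,1,2\}$ and $1\le p<\infty$, define
$$\mathcal E_{\nu,p}(f)=\min_{s\in\mathcal S_h}\|\nabla^\nu(f-s)\|_{L^p(\Omega)}.$$
Put $\|u\|_N^2=N^{-1}\sum_ju(z_j)^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal S_h$ in this norm. We write $U\asymp_PV$ if both $U/V$ and $V/U$ are bounded in probability.

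**Assumption 1 (Triangulations).** The pattern follows the cell rule with a fixed $q\in(0,1)$, or the brick rule with $q=q_h$ in a fixed compact subset of $(0,1)$.

**Assumption 2 (Pixels).** Each cell of $\triangle_h$ is a block of $\kappa\times\kappa$ square pixels, where $\kappa\ge5$ may vary with $h$. The $z_j$ are the centers of all pixels in $\Omega$.

The following theorem is our main result.

**Theorem 2.** Suppose Assumption 1 holds. Let $f\in C^3(\Omega)$, $\nu\in\{0,1,2\}$ and $1\le p<\infty$.

(i) There is a constant $C$, independent of $h$, such that
$$\{\mathrm E\,\mathcal E_{\nu,p}(f)^p\}^{1/p}\le Ch^{3-\nu}\ell\,\pi(\ell)^{1/p}.$$

(ii) If $f_{xy}$ is not constant on $\Omega$, then as $h\to0$,
$$\mathcal E_{\nu,p}(f)\asymp_Ph^{3-\nu}\ell\,\pi(\ell)^{1/p}.$$

If Assumption 2 also holds, both statements remain true with $\|f-\Pi f\|_N$ in place of $\mathcal E_{0,2}(f)$.

*Remark 2.* The lower bound holds for each fixed $f$, however smooth; $f=x^2y$ is an example. Some condition on $f_{xy}$ is needed, because functions $A(x)+B(y)+cxy$ are approximated to order 3 under every pattern.

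On the triangular lattice, $\pi(R)=R^{-1/4+o(1)}$ and $\xi(q)=|q-1/2|^{-4/3+o(1)}$ (Smirnov and Werner 2001; Nolin 2008). Substituting these into Theorem 2 gives explicit orders.

**Corollary 1.** Use the brick rule, and let $f\in C^3(\Omega)$ with $f_{xy}$ not constant.

(i) If $q=1/2$, then $\mathcal E_{\nu,p}(f)=h^{2-\nu+1/(4p)+o_P(1)}$. In particular, $\mathcal E_{0,2}(f)=h^{17/8+o_P(1)}$.

(ii) If $q\in(0,1)\setminus\{1/2\}$ is fixed, then $\mathcal E_{\nu,p}(f)\asymp_Ph^{3-\nu}$.

(iii) If $|q-1/2|=h^\gamma$ with $0<\gamma\le3/4$, then $\mathcal E_{0,2}(f)=h^{3-7\gamma/6+o_P(1)}$.

*Remark 3.* For the cell rule and the same $f$, Theorem 2 gives $\mathcal E_{0,2}(f)\asymp_Ph^2\pi(1/h)^{1/2}$ for every $q\in(0,1)$. There are constants $0<a'\le a<1$ with $cR^{-a}\le\pi(R)\le CR^{-a'}$; see Section S.2. Thus flipping any fixed positive fraction of parallel diagonals at random restores convergence, but no bias of the coin gives the full order.

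Chen et al. (2026) report that the two-arm asymptotics on the square lattice are obtained in a companion paper, and OpenAI (2026) announces conformal invariance of the loops. We do not rely on these works. If the exponent $1/4$ is granted for the square lattice, the cell rule also has order $17/8$, for every $q\in(0,1)$.

## 3. Estimation and Structure Identification

### 3.1. The Oracle Estimator

Let $\mathcal A_c$ and $\mathcal A_v$ index the nonzero constant coefficients and the varying coefficients in (1). The oracle estimator $\widehat f_k$ minimizes the residual sum of squares over constants for $k\in\mathcal A_c$, and over $\mathcal S_h$ for $k\in\mathcal A_v$.

**Assumption 3 (Model).** The finite sets $\mathcal A_c,\mathcal A_v$ and their coefficients are fixed. The vectors of active covariates are iid with a finite, positive definite second moment matrix. The $\eta_i$ are iid with mean zero and continuous covariance $G$. The $\varepsilon_{ij}$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$. The covariates, the fields, the errors and the pattern are mutually independent.

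**Theorem 3.** Suppose Assumptions 1–3 hold. Let $k\in\mathcal A_v$, and let $f_k\in C^3(\Omega)$ have a nonconstant mixed derivative. As $n\to\infty$ and $h\to0$,
$$\mathrm E\big(\|\widehat f_k-f_k\|_N^2\mid X,\omega\big)\asymp_P\frac{I(G\not\equiv0)}{n}+\frac1{nNh^2}+h^6\ell^2\pi(\ell).$$

*Remark 4.* For the fair brick rule, the last term is $h^{17/4+o(1)}$. The root-$n$ rate then requires $h\le n^{-4/17+o(1)}$. The conditions $nh^6\to0$ and $Nh^2\to\infty$ of Li, Wang, and Wang (2020) allow $h\asymp n^{-1/5}$, where the risk is $n^{-17/20+o_P(1)}$. Their squared bias term $h^{2(d+1)}$ therefore needs a hypothesis that ensures full approximation order. They mention $d\ge3r+2$ in their Section 4.1, but it is not among their numbered assumptions. A fixed unfair coin in the brick rule recovers their rate with $d=2$.

### 3.2. Structure Identification

SMILE writes each coefficient as a constant plus a centered element of $\mathcal S_h$. It minimizes the residual sum of squares plus weighted penalties on the two parts, with weights from a preliminary group lasso fit in the same space. We take the tuning parameters to be arbitrary but nonrandom, and we resolve ties between minimizers by a fixed rule.

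**Theorem 4.** Suppose Assumption 2 holds.

(i) Let all diagonals be parallel. There is a nonzero $\beta\in C^\infty(\Omega)$ with $\int_\Omega\beta=0$ such that, whenever 3 divides $m$, replacing any $f_k$ by $f_k+t\beta$ leaves the SMILE estimator unchanged. This holds for every real $t$, every sample size, any number of covariates, and every realization of the covariates and noise.

(ii) Under Assumption 1, every $\beta\in C^3(\Omega)$ with $\int_\Omega\beta=0$ satisfies
$$\min_{c\in\mathbb R}\|\Pi\beta-c\|_N^2\to|\Omega|^{-1}\int_\Omega\beta^2\quad\text{in probability as }h\to0.$$

*Remark 5.* Part (i) is a statistical form of the nondensity found by de Boor and DeVore (1983). It rules out selection consistency on these meshes, because a constant coefficient and a strongly varying one give the same output. Part (ii) says that with random diagonals, the varying part of any fixed smooth effect survives projection. It is not itself a selection consistency theorem.

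## 4. Discussion

The accuracy of $C^1$ quadratics on a grid depends on the lengths of the strands, which angle criteria do not detect. Under the two rules studied here, singular vertices occur with positive density and secure order 2. The area covered by long strands determines how much more is gained.

Our results concern grid triangulations, and they do not assess the particular meshes used by Li, Wang, and Wang (2020). Delaunay triangulations of scattered points would need a different argument. We also leave open whether the normalized error in Theorem 2 has a limit law, and what random diagonals do for $C^1$ cubics, which lose one order on parallel diagonals (de Boor and Höllig 1983).

## Supplementary Materials

Unless stated otherwise, we work on the unit grid. The midpoint of an edge $e$ is $z_e$. Constants $c,C>0$ may change from line to line and do not depend on $h$.

### S.1. Vertex Weights and the Proof of Theorem 1

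Put
$$\psi=\tfrac12I(|x|+|y|\le1),\qquad\Psi(x,y)=\int_{-\infty}^x\int_{-\infty}^y\psi,\qquad\chi(i,j)=(-1)^{i+j}.$$
For a finitely supported $w:\mathbb Z^2\to\mathbb R$, define
$$Tw=\sum_vw(v)\Psi(\cdot-v),\qquad\bar w(e)=\tfrac12\{w(v)+w(v')\}\quad\text{for }e=vv'.$$

Call a function on edges *balanced* if, in each cell, its sums over the horizontal and the vertical sides agree. Every $\bar w$ is balanced. So is every function that is constant on strands, because each triangle pairs a horizontal side with a vertical one.

**Lemma S.1.** (a) The function $Tw$ is $C^1$. If $\bar w$ takes the same value on both legs of a triangle, then $Tw$ is quadratic on that triangle and $(Tw)_{xy}$ equals that value. This condition holds exactly when $w$ agrees at the two ends of the hypotenuse.

(b) Let $\delta$ be balanced on the plane or on a square block of cells. Then there is a function $\phi$ on the vertices with $\phi(v)-\phi(v')=2\delta(vv')$ for every edge with $v$ even and $v'$ odd. Equivalently, $\overline{\chi\phi}=\delta$.

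*Proof.* (a) The two diagonals cut each cell into four quarters. With $b=(1-|x|)_+$, we have
$$\Psi_x=\tfrac12[b+\max\{-b,\min(y,b)\}].$$
This is continuous, and affine on each quarter. By symmetry, so is $\Psi_y$. Hence $Tw$ is $C^1$ and quadratic on each quarter.

On a quarter adjacent to $e=vv'$, only $\psi(\cdot-v)$ and $\psi(\cdot-v')$ are nonzero, so $(Tw)_{xy}=\bar w(e)$ there. A triangle consists of two quarters. Their polynomials differ by $c(x\pm y-k)^2$, which vanishes if their mixed derivatives agree. The last assertion follows from the definition of $\bar w$.

(b) Balance says that the prescribed increments of $\phi$ sum to zero around every cell. ∎

*Proof of Theorem 1.* Section 2.2 showed that $s_{xy}$ is constant on strands. Conversely, let $\zeta$ be constant on the strands of the $m\times m$ block. Lemma S.1(b) gives $w$ on the block with $\bar w=\zeta$; extend $w$ by zero. By Lemma S.1(a), $Tw$ is a spline on the block with mixed derivative $\zeta$.

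The kernel of $s\mapsto s_{xy}$ consists of the sums $A(x)+B(y)$ of univariate $C^1$ quadratic splines with $m$ pieces. Its dimension is $2(m+2)-1$. The $4m$ boundary edges are the ends of the strands that are not loops, so there are $2m$ such strands. Adding the dimensions of the kernel and the image gives the formula. ∎

### S.2. Percolation Estimates

We use four published facts. Under Assumption 1, (P1) and (P2) hold uniformly for radii up to any fixed multiple of $\xi$, and for annuli with any center.

* **(P1)** A large annulus with a fixed ratio of radii contains a surrounding circuit of a prescribed parity with probability at least $c$.
* **(P2)** For $1\le r\le R$, the probability that paths of both parities cross the annulus with radii $r$ and $R$ is comparable to $\pi(R)/\pi(r)$.
* **(P3)** At $q=1/2$, there is $a<1$ such that four disjoint paths of alternating parity cross that annulus with probability at least $c(r/R)^{2a}$, provided $r$ exceeds a constant.
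* **(P4)** For the brick rule and $R\ge\xi$, a path of the minority parity crosses the annulus with radii $R/2$ and $R$ with probability at most $Ce^{-cR/\xi}$.

For $q=1/2$ on both lattices, see Garban, Pete, and Schramm (2010, sec. 2.2). For the triangular lattice with $q\ne1/2$, see Kesten (1987) and Nolin (2008, secs. 3, 4, 6, 7.4). For the cell rule with $q\ne1/2$, Grimmett and Manolescu (2014) prove the box-crossing property and show that alternating arm probabilities are comparable to those at $q=1/2$.

Our embeddings differ from the usual ones by linear maps and bounded displacements, which affect only the constants. Applying (P1) in disjoint annuli gives $\pi(R)\le CR^{-a'}$ for some $a'>0$.

We now translate these facts into statements about strands.

* Let $D(e)$ be the supremum of $|z_{e'}-z_e|$ over the edges $e'$ on the strand of $e$.
* Let $A_e(r,R)$ be the event that some strand has midpoints both at distance at most $r$ and at distance at least $R$ from $z_e$.
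* A *piece* in $B(z,2R)$ is a maximal run of consecutive edges of a strand whose midpoints lie in that box. Let $K(z,R)$ count the pieces that meet $B(z,R)$ and are not whole loops.

**Lemma S.2.** Under Assumption 1, the following hold for $1\le r\le R$.

(a) $\pi(r)\le C(R/r)^a\pi(R)$.

(b) If $R\le\xi$, then $\Pr\{A_e(r,R)\}\le C\pi(R)/\pi(r)$ for every $e$, and $\max_e\Pr\{D(e)\ge R\}\asymp\pi(R)$.

(c) If $R\ge\xi$, then $\Pr\{D(e)\ge R\}\le C\pi(\xi)e^{-cR/\xi}$.

(d) If $R\le\xi$, then $\mathrm EK(z,R)\le C$.

*Proof.* (a) By Reimer's inequality, the four-arm probability is at most the square of the two-arm probability. Now apply (P2) and (P3).

(b) When a strand passes through a triangle, one endpoint of the current edge stays fixed and the other moves along the hypotenuse. A strand is therefore flanked by an even path and an odd path. The upper bounds follow from (P2) and (a).

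For the lower bound, draw the strands as curves through the midpoints of their edges. These curves cross no selected diagonal. Suppose an even vertex $v$ and an odd vertex $v'$ of $B(0,1)$ are both joined by paths to distance $R+2$. If every edge in $B(0,1)$ had $D(e)<R$, the strands through these edges would be loops with both $v$ and $v'$ outside. A lattice path from $v$ to $v'$ in $B(0,1)$ would cross each such loop an even number of times. But this path has odd length, and each of its edges is crossed exactly once. So one of the twelve edges in $B(0,1)$ has $D(e)\ge R$. A union bound, (P2) and (a) finish the proof.

(c) For $R\ge20\xi$, the event implies the independent events $\{D(e)\ge\xi\}$ and $A_e(R/2,R)$. Apply (b) to the first and (P4) to the second. For smaller $R$, (b) suffices.

(d) We may assume that $R$ is large. Any $2k$ of the counted pieces give $2k$ disjoint crossings, which cut the annulus into $2k$ sectors. Each crossing has an even path in an adjacent sector. Hence at least $k$ sectors contain even crossings of a slightly thinner annulus, and these crossings use disjoint sets of coins. By (P1) and the van den Berg–Kesten inequality, $\Pr(K\ge2k)\le(1-c)^k$. ∎

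### S.3. Proof of Theorem 2(i)

Extend $f$ with compact support and put $F(z)=h^{-2}f(hz)$. The second derivatives of $F$ are bounded, and its third derivatives are $O(h)$. For a positive integer $t$, define
$$\square_tu=u-u(\cdot-(t,0))-u(\cdot-(0,t))+u(\cdot-(t,t)),\qquad M_t=\square_t\Psi=\psi*I_{[0,t]^2}.$$
Then
$$T(\square_tu)=\sum_vu(v)M_t(\cdot-v).\tag{S.1}$$
The function $M_t$ is supported in $[-1,t+1]^2$. It is a signed sum of four translates of $\Psi$, so its derivatives of order at most two are bounded uniformly in $t$. Since $\sum_v\chi(v)\psi(\cdot-v)=0$ almost everywhere, we also have
$$\sum_v\chi(v)M_1(\cdot-v)=0.\tag{S.2}$$

*Step 1: Approximation with both diagonals present.* The function $M_1$ is the Zwart–Powell box spline. Put
$$u_0(v)=\{F-\tfrac18(F_{xx}+F_{yy})\}\big(v+(\tfrac12,\tfrac12)\big),\qquad w_0=\square_1u_0.$$
The classical operator $F\mapsto\sum_vu_0(v)M_1(\cdot-v)$ reproduces quadratics (de Boor, Höllig, and Riemenschneider 1993, chap. III). Indeed, the Fourier transform of $M_1$ vanishes to third order on $2\pi\mathbb Z^2\setminus\{0\}$, and $M_1$ is a probability density with mean $(\frac12,\frac12)$ and covariance $\frac14I$.

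Taylor's theorem now gives $|\nabla^\nu(F-Tw_0)|\le Ch$ for $\nu\le2$. It also gives $w_0(v)=F_{xy}(v)+O(h)$, and hence
$$|\bar w_0(e)-\bar w_0(e')|\le C\min(1,h|z_e-z_{e'}|).\tag{S.3}$$

*Step 2: Making the mixed derivative constant on strands.* On each strand, let $\zeta$ equal a value of least modulus taken there by $\bar w_0$. The function $\delta=\zeta-\bar w_0$ is balanced. It vanishes wherever $\bar w_0$ does, so it has finite support. By (S.3),
$$|\delta(e)|\le CH(e),\qquad H(e):=\min\{1,hD(e)\}\ge h/2.$$
Take $\phi$ from Lemma S.1(b). It is constant outside a large box, and we choose that constant to be zero. Then $w_1=w_0+\chi\phi$ has $\bar w_1=\zeta$. Hence $w_1$ agrees at the two ends of every selected diagonal.

*Step 3: Localizing the correction.* The spline $Tw_1$ need not be close to $F$, because $\phi$ may be large and $\Psi$ has unbounded support. Write
$$\chi\phi=\square_1(\chi\phi/4)+\rho.$$
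At a vertex $v$, the first term equals $\chi(v)$ times the mean of $\phi$ over the corners of the cell whose upper right corner is $v$. Therefore $|\rho(v)|\le CH(v)$, where $H(v)$ denotes the sum of $H(e)$ over the four sides of that cell.

Let $t(v)$ be the least positive multiple of 3 for which $v+(t,0)$, $v+(0,t)$ and $v+(t,t)$ are all singular. Each vertex is singular with probability at least $c$, and distinct vertices of $v+3\mathbb Z^2$ use disjoint sets of coins. Hence
$$\Pr\{t(v)\ge k\}\le Ce^{-ck}.\tag{S.4}$$

With $I_v$ the indicator of the vertex $v$, set
$$w=w_1+\sum_v\rho(v)\big(\square_{t(v)}I_v-I_v\big).$$
This changes $w_1$ only at singular vertices, where no diagonal ends. By Lemma S.1(a), $Tw$ is a $C^1$ quadratic spline for the pattern $\omega$. By (S.1),
$$Tw=Tw_0+\tfrac14\sum_v\chi(v)\phi(v)M_1(\cdot-v)+\sum_v\rho(v)M_{t(v)}(\cdot-v).$$

Fix a point $z$ and a nearest vertex $v_0$. By (S.2), we may replace $\phi(v)$ by $\phi(v)-\phi(v_0)$ in the middle sum. The increments of $\phi$ are $\pm2\delta(e)$, so that sum and its first two derivatives are bounded at $z$ by $C\sum_{|v-z|\le2}H(v)$. Combining this with Step 1 and the bounds on $\rho$ and $M_t$ gives
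$$|\nabla^\nu(F-Tw)(z)|\le C\sum_vH(v)\,I\{t(v)\ge|z-v|-1\}.\tag{S.5}$$
This holds everywhere for $\nu\le1$, and almost everywhere for $\nu=2$.

*Step 4: Moments.* Put $\Lambda=\max_e\mathrm EH(e)^p$, so that $\Lambda\ge(h/2)^p$. Fix $v$ and an integer $k\ge0$, and let $B'=B(v,k+2)$. The event $\{t(v)\ge k\}$ depends only on the coins of cells or bricks contained in $B'$.

Let $D^*$ be the greatest distance that a strand travels from a boundary edge of $B'$ while using only triangles outside $B'$. Then $D^*$ is independent of $\{t(v)\ge k\}$. Every edge $e$ in $B'$ has $D(e)\le2(k+2)+D^*$. Moreover, $D^*$ is at most the maximum of $D$ over the $8(k+2)$ boundary edges. With (S.4), these facts give
$$\mathrm E\big[H(v)^pI\{t(v)\ge k\}\big]\le Ce^{-ck}\{h^p(k+2)^p+(k+2)\Lambda\}\le Ce^{-ck}(k+2)^p\Lambda.$$
Minkowski's inequality applied to (S.5) now yields $\mathrm E|\nabla^\nu(F-Tw)(z)|^p\le C\Lambda$.

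By Lemma S.2(a)–(c),
$$\Lambda\le h^p+Ch^p\pi(\ell)\left\{\int_1^\ell r^{p-1}(\ell/r)^a\,dr+\int_\ell^{1/h}r^{p-1}e^{-cr/\ell}\,dr\right\}\le C(h\ell)^p\pi(\ell).$$
The second integral is present only when $\ell=\xi$. The last inequality uses $a<1\le p$ and $\ell\pi(\ell)\ge c$.

The restriction of $s(z)=h^2(Tw)(z/h)$ to $\Omega$ belongs to $\mathcal S_h$, and
$$\mathrm E|\nabla^\nu(f-s)(z)|^p\le Ch^{(3-\nu)p}\ell^p\pi(\ell).$$
Integrating over $\Omega$, or averaging over the pixels, completes the proof. ∎

### S.4. Proof of Theorem 2(ii)

We first show that a function constant on strands must miss a linear function on many edges.

**Lemma S.3.** There are constants $\theta,c_0,R_0>0$ with the following property. For each point $z$, unit vector $b$ and radius $R_0\le R\le\xi/4$, there is an event of probability at least $c_0$, determined by the cells or bricks contained in $B(z,6R)$, on which every function $\zeta$ that is constant on the pieces in $B(z,2R)$ satisfies
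$$\#\{e:z_e\in B(z,R),\ |\zeta(e)-b\cdot z_e|\ge\theta R\}\ge c_0R^2\pi(R).$$

*Proof.* Put $\mu=R^2\pi(R)$ and
$$\mathcal T=\{e:z_e\in B(z,R),\ D(e)\ge4R\}.$$
The law of the pattern is invariant under translations in $2\mathbb Z^2$. Lemma S.2(a) and (b) therefore give $\mathrm E|\mathcal T|\ge c_1\mu$ for some $c_1>0$.

Let $e,e'$ have midpoints in $B(z,R)$ at distance $k$, so that $k\le2R$. If both lie in $\mathcal T$, then the events $\{D(e)\ge k/4\}$, $\{D(e')\ge k/4\}$ and $A_e(2k,4R)$ all occur. When $k$ exceeds a constant, these events depend on disjoint sets of coins. Thus
$$\Pr(e,e'\in\mathcal T)\le C\pi(k/4)^2\frac{\pi(4R)}{\pi(2k)}\le C\pi(R)^2\frac R{1+k}.\tag{S.6}$$
For bounded $k$, the final bound holds because $\Pr(e\in\mathcal T)\le C\pi(R)$ and $R\pi(R)\ge c$.

For fixed $e$, the sum of $1/(1+k)$ over any $n'$ edges $e'$ is at most $C\sqrt{n'}$. So (S.6) gives $\mathrm E|\mathcal T|^2\le C\mu^2$.

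Let $U$ count the ordered pairs in $\mathcal T$, including equal pairs, with $|b\cdot(z_e-z_{e'})|\le2\theta R$. If $\theta R\ge1$, each $e$ has at most $C\theta R^2$ possible partners. So (S.6) also gives $\mathrm EU\le C\theta^{1/2}\mu^2$, with $C$ independent of $\theta$.

For each piece $\Gamma$, let $W_\Gamma$ be the largest number of edges of $\Gamma\cap\mathcal T$ whose values $b\cdot z_e$ lie in one interval of length $2\theta R$. Put $W=\sum_\Gamma W_\Gamma$. At most $K=K(z,R)$ pieces meet $\mathcal T$, and $\sum_\Gamma W_\Gamma^2\le U$. The Cauchy–Schwarz inequality and Lemma S.2(d) give
$$\mathrm EW\le\mathrm E\sqrt{KU}\le(\mathrm EK\,\mathrm EU)^{1/2}\le C\theta^{1/4}\mu.$$

Choose $\theta$ so that this is at most $c_1\mu/2$, and then choose $R_0\ge1/\theta$ large. The variable $|\mathcal T|-W$ is nonnegative, has mean at least $c_1\mu/2$, and has second moment at most $C\mu^2$. By the Paley–Zygmund inequality, it exceeds $c_1\mu/4$ with probability bounded below. It is determined inside $B(z,6R)$. Finally, any $\zeta$ constant on pieces satisfies $|\zeta(e)-b\cdot z_e|\ge\theta R$ on at least $|\mathcal T|-W$ edges. ∎

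*A bound on one triangle.* Put $g=f_{xy}$. Since $g$ is not constant, there is a closed square $Q$ in the interior of $\Omega$ on which the Euclidean norm $\|\nabla g\|$ is at least some $b_0>0$. We claim that for small $h$, every triangle $\tau\subset Q$ of $\triangle_h$, every $z\in\tau$ and every quadratic $s$ satisfy
$$\|\nabla^\nu(f-s)\|_{L^p(\tau)}\ge ch^{2-\nu+2/p}\{|s_{xy}-g(z)|+h\}.\tag{S.7}$$

Let $P$ be the cubic Taylor polynomial of $f$ at $z$. Scaling and the equivalence of norms on polynomials give
$$\|\nabla^\nu(P-s)\|_{L^p(\tau)}\ge ch^{2-\nu+2/p}\{|s_{xy}-g(z)|+h\|\nabla g(z)\|\}.$$
The remainder $f-P$ contributes $o(h^{3-\nu+2/p})$ uniformly, which proves (S.7).

For $\nu=0$ and $p=2$, the same argument applies to the contribution to $\|f-s\|_N$ from the pixel centers interior to $\tau$. Since $\kappa\ge5$, these centers contain a triangular array of ten points, which determines a cubic. The normalized Gram matrices are thus positive definite for each $\kappa$, and they have a positive definite limit as $\kappa\to\infty$. The norm equivalence is therefore uniform in $\kappa$.

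*Summation over boxes.* Fix $\lambda\in(0,1/4)$ small relative to the side of $Q$, and so small that
$$\|\nabla g(z)-\nabla g(z')\|\le\theta b_0/4\quad\text{for }z,z'\in Q\text{ with }|z-z'|\le\lambda.$$
Put $R=\lambda\ell$. Then $R\le\xi/4$ and $hR\le\lambda$.

If $R<R_0$, then $\ell<R_0/\lambda$. Summing (S.7) over the triangles in $Q$ gives $\mathcal E_{\nu,p}(f)\ge ch^{3-\nu}$, which is the required bound in this case.

Otherwise, place $n_B\ge c(hR)^{-2}\ge c\lambda^{-2}$ disjoint boxes $B(z_i',6R)$ in $Q/h$. Apply Lemma S.3 to each, in the direction of $b_i=\nabla g(hz_i')$. The resulting events are independent. By Chebyshev's inequality, at least $c_0n_B/2$ of them occur, with probability at least $1-C\lambda^2$.

For $z\in B(z_i',R)$, the choice of $\lambda$ gives
$$|g(hz)-g(hz_i')-hb_i\cdot(z-z_i')|\le\theta b_0hR/2.$$
Let $s\in\mathcal S_h$ be arbitrary. In a box whose event occurs, use
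$$\zeta=\frac{s_{xy}-g(hz_i')+hb_i\cdot z_i'}{h\|b_i\|},$$
which is constant on pieces. It follows that $|s_{xy}(e)-g(hz_e)|\ge\theta b_0hR/2$ on at least $c_0R^2\pi(R)$ edges of that box. Summing (S.7) over the adjacent triangles yields
$$\mathcal E_{\nu,p}(f)^p\ge c\,n_BR^2\pi(R)\,h^{(2-\nu)p+2}(hR)^p\ge c\lambda^ph^{(3-\nu)p}\ell^p\pi(\ell).$$

The exceptional probability $C\lambda^2$ can be made arbitrarily small. Together with part (i), this proves part (ii), in both the integral and the pixel norms. ∎

### S.5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $Z_i=\eta_i+\varepsilon_i$, and let $\bar Z_i$ be its mean over the pixels. Split each image into its pixel mean and its centered part. The least squares problem then separates into two orthogonal problems, whose solutions give
$$\widehat f_k=\Pi f_k+\sum_ia_i\bar Z_i+\sum_ia_i'(\Pi Z_i-\bar Z_i).$$
Here $a_i$ and $a_i'$ are the least squares weights of the $k$th coefficient, for regression on all active covariates and on those in $\mathcal A_v$, respectively. By the law of large numbers, they are defined with probability tending to one, and $\sum_i a_i^2\asymp_P\sum_i a_i'^2\asymp_P1/n$. By orthogonality, the conditional risk is of exact order
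$$\|f_k-\Pi f_k\|_N^2+\frac1n\left\{\mathrm E(\|\Pi\eta_1\|_N^2\mid\omega)+\frac{\sigma^2\dim\mathcal S_h}N\right\}.$$
Theorem 2 gives the order of the first term.

Clearly $\dim\mathcal S_h\le Ch^{-2}$. Each interior singular vertex $v$ contributes the spline $\Psi(\cdot/h-v)$. The mixed derivatives of these splines have disjoint supports up to null sets, so the splines are linearly independent. The law of large numbers on $3\mathbb Z^2$ therefore gives $\dim\mathcal S_h\asymp_Ph^{-2}$.

Finally, $\mathrm E(\|\Pi\eta_1\|_N^2\mid\omega)\le\max_zG(z,z)$. If $G\not\equiv0$, choose a polynomial $\varphi$ with $\iint G(z,z')\varphi(z)\varphi(z')\,dz\,dz'>0$. Then
$$\|\Pi\eta_1\|_N\|\varphi\|_N\ge|\langle\eta_1,\varphi\rangle_N|-\|\eta_1\|_N\|\varphi-\Pi\varphi\|_N.$$
The second moment of the first term on the right has a positive limit, by convergence of Riemann sums. Theorem 2(i) gives $\|\varphi-\Pi\varphi\|_N=o_P(1)$. Hence $\mathrm E(\|\Pi\eta_1\|_N^2\mid\omega)\asymp_P1$. ∎

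*Proof of Theorem 4.* (i) After a translation and a reflection, we may assume that $[0,1]^2\subset\Omega$ and that the diagonals have slope 1. In this square, the strands fill the strips between consecutive diagonal lines. For $s\in\mathcal S_h$, the derivative $s_{xy}$ there depends only on $x-y$. Consequently,
$$s=A_1(x)+A_2(y)+A_3(x-y)\quad\text{on }[0,1]^2.$$

Let $v_1,\dots,v_6$ be $(0,0),(1,0),(2,1),(2,2),(1,2),(0,1)$. Each value of $x$, of $y$ and of $x-y$ occurs among these points once with an odd index and once with an even index. Hence
$$\sum_{l=1}^6(-1)^ls(z+v_l/3)=0\quad\text{for }z\in[0,1/3]^2.$$

Choose a nonzero smooth $\varphi$ supported in $(0,1/3)^2$, and put $\beta=\sum_l(-1)^l\varphi(\cdot-v_l/3)$. Then $\beta\ne0$ and $\int_\Omega\beta=0$. When 3 divides $m$, the shifts $v_l/3$ preserve the pixel lattice, so $\langle\beta,s\rangle_N=0$ for every $s\in\mathcal S_h$.

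Adding $tX_{ik}\beta$ to each image therefore changes the residual sum of squares by an amount that does not depend on the fitted coefficients. The preliminary fit, the adaptive weights and the final fit are all unchanged.

(ii) Theorem 2(i) gives $\|\beta-\Pi\beta\|_N=O_P(h^2)$. By convergence of Riemann sums, $\min_c\|\beta-c\|_N^2\to|\Omega|^{-1}\int_\Omega\beta^2$. The claim follows from the triangle inequality. ∎
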